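# The Cost of Releasing the Subspace: Near-Tight Bounds for Private Low-Rank Approximation over a Public Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Private row subset selection takes $m$ public rows of norm at most one, with private integer weights, and releases a few rows whose span contains a good rank-$r$ subspace. We study the cost of releasing the subspace itself. When the dimension and the dictionary are large enough, a pure $\epsilon$-differentially private $(1+\eta)$-approximation needs, on some dictionary, additive error of order
$$\frac r\epsilon\Big(\log m+\min\Big\{\frac{\log m}{\eta},\Big(\frac{r\log^2m}{\eta}\Big)^{1/3}\Big\}\Big).$$
On every dictionary, a computationally inefficient mechanism attains this error in expectation, up to factors polylogarithmic in $\epsilon n$, where $n$ is the total weight. For rank one and no multiplicative slack, the worst-case excess cost is $\widetilde\Theta(n^{1/4}\epsilon^{-3/4}\sqrt{\log m}+\epsilon^{-1}\log m)$, again for large enough dimension and dictionary, and for $\epsilon n\ge\log m$. Both results come from one rate that also covers the dimension, the optimal cost, and the output rank. The polynomial dependence on $1/\eta$ persists under approximate privacy, on dictionaries where row subset selection has no error.

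## 1 Introduction

In private weighted optimization, the loss functions are public and the records determine their weights. Anonymous (2027) study row subset selection in this model. For constant failure probability, their algorithm releases $O(r/\eta)$ rows whose span contains a rank-$r$ subspace of cost at most $(1+\eta)\mathrm{OPT}$, plus terms determined by a public grouping. The subspace is evaluated offline with the original weights. They note after their Theorem 5.4 that releasing it would need a further privacy guarantee.

A user who wants to reduce dimension needs that subspace. We ask how far the guarantee can be strengthened in this direction, by any mechanism. Worst-case bounds for private principal component analysis (PCA) grow polynomially with the dimension. A finite dictionary removes this dependence, and general query release then gives excess cost of order $\sqrt n$.

The obstacle is a flat spectrum. If $D$ directions have almost equal variance, a few records in each direction determine the best subspace. For rank one and constant $\epsilon$, a private mechanism then loses about $\sqrt D$. Making the spectrum flat takes total weight $D^2$, so the loss is $n^{1/4}$.

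This example turns out to be the worst one. Up to logarithms, a direction of variance $\lambda$ can be estimated with error $\sqrt\lambda$. At most $n/\lambda$ eigenvalues exceed $\lambda$, and a subspace of that dimension can be estimated with error $\sqrt{n/\lambda}$. The two errors meet at $\lambda=\sqrt n$.

**Our contributions.**

- We prove a lower bound in terms of the rank, the optimal cost, the dimension $d$, the dictionary size, and the number of extra output dimensions (Theorem 4.4). It assumes that $m,d\ge C_0r$, $d\ge\log m$, and $\epsilon n\ge r\log m$.
- We give a pure DP mechanism that matches it on every dictionary, up to a power of $\log(2+\epsilon n)$ (Theorem 5.5). No factor of $\log m$ or $\log d$ is hidden. The mechanism is not computationally efficient.
- We derive the additive error of a $(1+\eta)$-approximation (Theorem 5.6). Its order is $\eta^{-1/3}$ for fixed rank, up to logarithms. This separates releasing a subspace from releasing rows. One extra output dimension removes the dependence on $\eta$.

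**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 constructs the hard inputs. Section 5 gives the matching mechanism and the separation. The appendices contain the proofs.

## 2 Related Work

**Private PCA.** For arbitrary rows in the unit ball, the error under pure privacy is linear in $d$ (Chaudhuri et al., 2013; Kapralov & Talwar, 2013). Under approximate privacy, it is of order $r\sqrt d$ up to logarithms and privacy parameters (Dwork et al., 2014). Those lower bounds draw rows from exponentially large sets. D'Orsi et al. (2026) determine the error of pure DP covariance release over the ball. Their hard inputs place secret vectors in an off-diagonal block, as ours do. Le et al. (2026) prove lower bounds for singular vector recovery using a sign-indexed family with a common spectrum, similar in spirit to the simplest case of our construction. Here we must control the dictionary size and the optimal cost together.

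**Finite universes.** The mechanism of Nikolov (2023) estimates the weighted second-moment matrix with Frobenius error $O(\sqrt{n\log m/\epsilon})$. This gives excess cost $O(\sqrt{rn\log m/\epsilon})$, the best earlier dimension-free bound for pure DP projectors that we know. Fitzsimons (2026) obtains the square-root rate for worst-coordinate query error, applying Maurey's sampling argument to differences of databases. We also sample such differences. Ghazi et al. (2025) study relative error for scalar queries.

**Tools.** We use the exponential mechanism (McSherry & Talwar, 2007) with a distance score (Asi & Duchi, 2020). Private release at several scales appears in Błasiok et al. (2019). Repeatedly improving a spectral upper bound follows the private preconditioning idea of Kamath et al. (2019). Lemma 4.3 is a standard packing argument (Hardt & Talwar, 2010).

## 3 Problem Setup

A *dictionary* is a public list $a_1,\dots,a_m\in\mathbb R^d$ with $\|a_i\|\le1$ and $m\ge3$. Write $\ell=\log m$. The private input is $w\in\mathbb Z_{\ge0}^m$, and neighbors satisfy $\|w-w'\|_1=1$. A mechanism is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(w)\in S]\le e^\epsilon\mathbb P[\mathcal M(w')\in S]+\delta$ for all neighbors and events. Pure DP means $\delta=0$. Throughout, $0<\epsilon\le1$.

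For $z\in\mathbb R^m$, let $M(z)=\sum_i z_ia_ia_i^\top$. Write $M=M(w)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_i=0$ for $i>d$. For an orthogonal projector $\Pi$, define
$$\Phi_w(\Pi)=\sum_iw_i\|a_i-\Pi a_i\|^2,\qquad \mathrm{OPT}_r(w)=\sum_{i>r}\lambda_i,\qquad \mathrm{Exc}_w(\Pi)=\Phi_w(\Pi)-\mathrm{OPT}_r(w).$$
Mechanisms return projectors of rank at most $r+h$, where $0\le h\le r$ and $r+h\le d$. The main case is $h=0$. Our rate is
$$F(\Gamma)=\frac r\epsilon\Big(\ell+\sqrt{\ell\,\mathcal D(\Gamma)}\Big),\qquad
\mathcal D(\Gamma)=\min\Big\{\frac{\epsilon\Gamma}r,\ \sqrt{\epsilon\Gamma},\ d,\ \frac mr,\ \frac{\ell r^2}{h^2}\Big\},\tag{1}$$
where the last term is omitted when $h=0$.

Let $J(n)=\lceil\log_2(2+\epsilon n)\rceil$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_0$ is a sufficiently large absolute constant. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$.

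## 4 Lower Bounds for Private Projectors

### 4.1 Hiding Signs in a Flat Spectrum

Fix integers $D\ge10$ and $b\ge1$ with $b\mid D$. Set
$$\alpha=\tfrac1{100},\qquad p=\lfloor D/10\rfloor,\qquad u=\max\{1,\lfloor b/(8\epsilon)\rfloor\},\qquad \omega=u/(2b).$$
Then $b/(16\epsilon)\le u\le b/\epsilon$ and $\epsilon u\le\max\{1,b/8\}$.

Divide the coordinates $1,\dots,r$ into $g=\lceil r/p\rceil$ groups of size at most $p$. Give each group $D$ new coordinates, divided into blocks of size $b$. The dictionary has two kinds of rows.

- **Sign rows.** For each $j\le r$, each block $B$ of its group, and each $\sigma\in\{\pm1\}^B$, include $(e_j+\alpha\sigma/\sqrt b)/\sqrt2$. For each pair $(j,B)$, choose $\sigma_{j,B}$ uniformly and independently. Its row receives weight $u$, and the other sign rows receive weight zero.
- **Padding rows.** For each new coordinate $i$ of a group of size $p'$, let $\nu=\omega(D-\alpha^2p')$. Include the row $\sqrt{\nu/\lceil\nu\rceil}\,e_i$ with weight $\lceil\nu\rceil$.

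The padding equalizes the diagonal. If $I_0$ is the identity on the coordinates used, then
$$M=\omega\big[DI_0+\alpha\sqrt b\,(\Sigma+\Sigma^\top)+\alpha^2R\big],\tag{2}$$
where $\Sigma=\sum_{j,B}e_j\sigma_{j,B}^\top$ and $R=\sum_{j,B}(\sigma_{j,B}\sigma_{j,B}^\top-I_B)$. A good projector must therefore correlate with $\Sigma$. Privacy limits this correlation.

**Lemma 4.1.** *Let $\Pi$ be the output of a pure $\epsilon$-DP mechanism, and let $\mu_{j,B}=\mathbb E[\sigma_{j,B}\mid\Pi]$. Then $\mathbb E\|\mu_{j,B}\|^2\le0.81\,b$. For $b=1$, this also holds under $(\epsilon,\epsilon/100)$-DP.*

Since $\alpha$ is small, the term $R$ cannot compensate for the lost correlation.

**Theorem 4.2.** *The construction has at most $rD2^{b+1}$ rows, uses at most $21r+D$ coordinates, and has total weight at most $D(21r+D)/\epsilon$. If $h^2D\le10^{-8}r^2b$, every mechanism covered by Lemma 4.1 has an input in the family with*
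$$\mathbb E\,\mathrm{Exc}_w(\Pi)\ge c_1\frac{r\sqrt{bD}}\epsilon,\qquad c_1=6\cdot10^{-6}.$$
*This remains true if unused rows or coordinates are added.*

### 4.2 Choosing the Parameters

The first term of Equation (1) is needed even when the optimum is zero.

**Lemma 4.3.** *Suppose $m,d\ge C_0r$ and $\ell\le d$. There is a dictionary on which every pure $\epsilon$-DP mechanism has an input with $\mathrm{OPT}_r(w)=0$, $\|w\|_1\le r\ell/\epsilon$, and $\mathbb E\Phi_w(\Pi)\ge cr\log(m/r)/\epsilon$.*

For the second term, we take $b$ and $D$ as large as Theorem 4.2 permits. Its constraints produce the five terms of $\mathcal D(\Gamma)$.

**Theorem 4.4.** *Suppose $m,d\ge C_0r$, $\ell\le d$, $\Gamma\ge0$, and $n\ge\max\{\Gamma,r\ell/\epsilon\}$. There is a dictionary of $m$ rows in $\mathbb R^d$ on which every pure $\epsilon$-DP mechanism has an input with $\|w\|_1\le n$, $\mathrm{OPT}_r(w)\le\Gamma$, and*
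$$\mathbb E\,\mathrm{Exc}_w(\Pi)\ge c\,F(\Gamma)/J(n).$$

## 5 Matching the Lower Bound

We first work with a public number $\bar n$. Accuracy will require $\|w\|_1\le\bar n$, while privacy holds on all inputs. The final mechanism chooses $\bar n$ privately. Set
$$J=J(\bar n),\qquad \bar\ell=\log(2m+1)+J,\qquad \epsilon_0=\frac{\epsilon}{2J(J+2)},\qquad L=\frac{20\bar\ell}{\epsilon_0}.$$
Then $2^JL\ge\bar n$. Let $\mathcal W_0=\{w\in\mathbb Z_{\ge0}^m:\|w\|_1\le\bar n\}$.

### 5.1 Refining an Estimate

Suppose an estimate is accurate for some input within distance $tL$ of $w$. If a correction can be described with $O(t\bar\ell)$ bits, the exponential mechanism can halve this distance. After $J$ corrections, the distance is at most $L$.

**Lemma 5.1.** *Fix a public set $\mathcal W\subseteq\mathcal W_0$ containing $0$, a public norm $\|\cdot\|_\circ$ on symmetric matrices, and $\rho>0$. Suppose that for each $t\in\{2,4,\dots,2^J\}$ there is a public set $\mathcal N_t$ of at most $e^{2t\bar\ell}$ symmetric matrices such that*
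$$\min_{Z\in\mathcal N_t}\|M(w'-w'')-Z\|_\circ\le\rho\quad\text{whenever }w',w''\in\mathcal W,\ \|w'-w''\|_1\le tL.$$
*Then a pure $J\epsilon_0$-DP mechanism returns a symmetric $X$ such that, for $w\in\mathcal W$, with probability at least $1-Je^{-6J}$,*
$$\|X-M\|_\circ\le J\rho+L\max_i\|a_ia_i^\top\|_\circ.$$

Two choices of corrections give the estimates described in the introduction. The first is most accurate in directions of small variance.

**Lemma 5.2.** *Let $\tau=26J^2\sqrt L$, so that $\tau^2\le CJ^7\ell/\epsilon$. With at most $J+1$ calls to Lemma 5.1, we obtain $X$ such that, if $w\in\mathcal W_0$ and all calls succeed,*
$$|x^\top(X-M)x|\le\tau\sqrt{x^\top Mx}+\tau^2\quad\text{for all unit vectors }x.\tag{3}$$

The second is accurate in small dimension.

**Lemma 5.3.** *For a dictionary in $\mathbb R^k$, one call to Lemma 5.1 gives $X'$ such that, if $w\in\mathcal W_0$ and the call succeeds, $\|X'-M\|\le CJ^5(\ell+\sqrt{k\ell})/\epsilon$.*

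### 5.2 From Estimates to Projectors

Equation (3) permits a large error along the leading eigenvector. Nevertheless, the excess cost does not depend on $\lambda_1$.

**Lemma 5.4.** *Suppose a symmetric $X$ satisfies Equation (3).*

1. *Its top-$s$ eigenprojector $\widehat P$ satisfies*
$$\Phi_w(\widehat P)-\mathrm{OPT}_s(w)\le6s\tau^2+4\tau\sqrt{s\min\{s\lambda_{s+1},\mathrm{OPT}_s(w)\}}.$$
2. *For $r\le k\le d$, its top-$k$ eigenspace contains a subspace of dimension at most $r$ with excess cost at most $64r\tau^2+7r\tau\sqrt{\lambda_{k+1}}$.*

For $k\approx r+\sqrt{\epsilon\,\mathrm{OPT}_r(w)}$, we have $\lambda_{k+1}\lesssim\sqrt{\mathrm{OPT}_r(w)/\epsilon}$. We project the dictionary onto the top-$k$ eigenspace of $X$ and apply Lemma 5.3 there. Both stages then have fourth-root error.

**Theorem 5.5.** *For every dictionary, there is a pure $\epsilon$-DP mechanism that returns a projector of rank at most $r+h$ and satisfies, on every input,*
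$$\mathbb E\,\mathrm{Exc}_w(\Pi)\le C\,J(\|w\|_1)^8\,F(\mathrm{OPT}_r(w)).$$
*It needs no public bound on the total weight or the optimum.*

For $h\ge1$, we have $F(\Gamma)\le2r^2\ell/(h\epsilon)$ for every $\Gamma$. In particular, a private plane competes with the best line at error $\widetilde O(\ell/\epsilon)$.

### 5.3 Why the Output Matters

Now let $h=0$ and $0<\eta\le1$. Say that a mechanism has *additive error $E$* if $\mathbb E\Phi_w(\Pi)\le(1+\eta)\mathrm{OPT}_r(w)+E$ on the inputs considered. Balancing $F(\Gamma)$ against $\eta\Gamma$ gives
$$E_\eta=\frac r\epsilon\Big(\ell+\min\Big\{\frac\ell\eta,\Big(\frac{r\ell^2}\eta\Big)^{1/3}\Big\}\Big).$$

**Theorem 5.6.**

1. *For all $\eta$ simultaneously, the mechanism of Theorem 5.5 has additive error $CJ(n)^{16}E_\eta$ on inputs of total weight at most $n$.*
2. *If $m\ge(C_0r/\eta)^4$ and $d\ge C_0(r+\ell/\eta^2)$, there is a dictionary on which every pure $\epsilon$-DP mechanism needs additive error at least $cE_\eta$.*
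3. *If $\eta$ is below an absolute constant, there is a dictionary of at most $r^2/\eta$ rows, each with at most two nonzero entries, on which every $(\epsilon,\epsilon/100)$-DP mechanism needs additive error at least*
$$c\,\frac r\epsilon\min\{1/\eta,(r/\eta)^{1/3}\}.$$
*On this dictionary, the span of a fixed set of at most $r/\eta$ rows contains an optimal subspace for every input.*

*Parts 2 and 3 use only inputs with $\epsilon\|w\|_1$ polynomial in $r\ell/\eta$.*

In part 3, row subset selection is solved exactly, without reading the data and within the row budget of Anonymous (2027). All of the error comes from choosing the subspace inside the span.

## 6 Conclusion

We determined the worst-case cost of releasing a subspace over a public dictionary, up to factors polylogarithmic in $\epsilon n$ and in the parameter range of Theorem 4.4. For fixed rank, the exponents are $1/4$ in the optimal cost and $1/3$ in $1/\eta$. Particular dictionaries can be easier. Removing the remaining logarithms and attaining the rate in polynomial time are left open.

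## A Proofs for the Lower Bounds

### A.1 The Sign Construction

*Proof of Lemma 4.1.* Write $\sigma=\sigma_{j,B}$ and $\mu=\mu_{j,B}$. Changing $\sigma$ moves $w$ by $2u$ in $\ell_1$ distance. Apply group privacy and average over the other signs. The conditional laws of $\Pi$ given any two values of $\sigma$ are then within a factor $e^{2\epsilon u}$. The same holds for any two posterior probabilities of $\sigma$.

If $b<8$, each coordinate of $\mu$ therefore has magnitude at most $\tanh(\epsilon u)\le\tanh1<0.77$. If $b\ge8$, Jensen's inequality gives
$$e^{\|\mu\|^2}\le\mathbb E[e^{\langle\mu,\sigma\rangle}\mid\Pi]\le e^{2\epsilon u}\prod_i\cosh\mu_i\le e^{2\epsilon u+\|\mu\|^2/2}.$$
Hence $\|\mu\|^2\le4\epsilon u\le b/2$.

For $b=1$ and $\delta=\epsilon/100$, the two conditional laws satisfy the DP inequalities with parameters $(2,\delta')$, where $\delta'=2ue^2\delta$. Let $T$ be their total variation distance. Adding the inequalities for a maximizing event and its complement gives $1+T\le e^2(1-T)+2\delta'$. Thus
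$$\mathbb E\mu^2\le\mathbb E|\mu|=T\le\tanh1+4u\delta<0.81.\qquad\square$$

*Proof of Theorem 4.2.* Since $p\ge D/20$, we have $gD\le20r+D$. There are $r(D/b)2^b$ sign rows and $gD\le rD$ padding rows. The sign rows have total weight at most $rD/\epsilon$, and each padding row has weight at most $D/\epsilon$. This proves the size bounds.

View $\Sigma$ as an $r\times gD$ matrix with singular value decomposition $\sum_{i\le r}s_ix_iy_i^\top$. Let $\Pi^*$ project onto the span of the vectors $(x_i+y_i)/\sqrt2$. Then $\langle I_0,\Pi^*\rangle=r$ and $\langle\Sigma+\Sigma^\top,\Pi^*\rangle=\|\Sigma\|_*$.

Rows of $\Sigma$ in different groups have disjoint supports. Therefore $\sum_is_i^2=rD$ and
$$\mathbb E\sum_is_i^4=\mathbb E\|\Sigma\Sigma^\top\|_F^2\le rD^2+rpD\le1.1\,rD^2.$$
Hölder's inequality gives $\sum s_i\ge(\sum s_i^2)^{3/2}(\sum s_i^4)^{-1/2}$. By Jensen's inequality, $\mathbb E\|\Sigma\|_*\ge0.95\,r\sqrt D$.

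Every projector satisfies $\sum_{i\ne j}\Pi_{ji}^2=\Pi_{jj}-\Pi_{jj}^2\le1/4$. Let $\Pi_{j,B}$ be the restriction of row $j$ to $B$. Lemma 4.1 and Cauchy–Schwarz give
$$\mathbb E\langle\Sigma+\Sigma^\top,\Pi\rangle=2\,\mathbb E\sum_{j,B}\langle\mu_{j,B},\Pi_{j,B}\rangle\le2\sqrt{0.81\,rD}\sqrt{r/4}=0.9\,r\sqrt D.$$

The $rD/b$ summands of $R$ are independent and centered, and each has squared Frobenius norm $b(b-1)$. Hence $\mathbb E\|R\|_F\le\sqrt{rDb}$. Also, $\|\Pi^*-\Pi\|_F\le\sqrt{3r}$ and $\langle I_0,\Pi\rangle\le r+h$. Equation (2) now gives
$$\mathbb E\,\mathrm{Exc}_w(\Pi)\ge\mathbb E\langle M,\Pi^*-\Pi\rangle\ge\omega\big[\alpha(0.05-\sqrt3\alpha)\,r\sqrt{bD}-hD\big].$$
Here $\alpha(0.05-\sqrt3\alpha)\ge3\cdot10^{-4}$, $hD\le10^{-4}r\sqrt{bD}$, and $\omega\ge1/(32\epsilon)$. The claimed bound holds on average over the signs, and hence for some input. The argument does not depend on unused rows or coordinates. $\square$

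### A.2 Packing and Parameter Choices

*Proof of Lemma 4.3.* Let $a$ be uniform on the unit sphere, and let $\Pi$ have rank at most $2r\le d/16$. Then $\mathbb E\|\Pi a\|\le1/4$. Concentration on the sphere gives $\mathbb P[\|\Pi a\|\ge1/2]\le e^{-\gamma d}$ for an absolute $\gamma>0$. The projectors of rank at most $2r$ have a $1/5$-net in operator norm of size at most $e^{C'rd}$.

Draw $N=\min\{m,\lfloor e^{\gamma d/2}\rfloor\}$ independent unit rows, and let $k=\lceil4C'/\gamma\rceil r$. The probability that some net projector has $\|\Pi a_i\|\ge1/2$ for $k$ rows is at most $e^{C'rd}N^ke^{-\gamma dk}<1$. Fix rows for which this does not occur, and pad the dictionary with zero rows. Say that $\Pi$ *captures* $a_i$ if $\|\Pi a_i\|^2\ge1/2$. Since $1/\sqrt2-1/5>1/2$, every projector of rank at most $2r$ captures fewer than $k$ rows.

Let $\Lambda=\log(N/(2k))$. For large $C_0$, the assumptions give $\max\{1,c\log(m/r)\}\le\Lambda\le\ell$. Choose $i_1,\dots,i_r$ independently and uniformly from $[N]$, and add $u=\lfloor\Lambda/\epsilon\rfloor$ records at each. The optimum is zero and the total weight is at most $r\ell/\epsilon$.

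If the $j$th batch is removed, the output is independent of $i_j$. By group privacy, the actual output captures $a_{i_j}$ with probability at most $e^{\epsilon u}k/N\le1/2$. The expected cost is thus at least $ru/4\ge r\Lambda/(8\epsilon)$. $\square$

*Proof of Theorem 4.4.* Write $D_*=\mathcal D(\Gamma)$, $J=J(n)$, and $c_0=10^{-8}$. Since $r\le\epsilon n$, we have $\log(m/r)\ge\ell/(2J)$. If $D_*\le10\ell/c_0$, Lemma 4.3 proves the claim.

Otherwise, set
$$b=\Big\lfloor\log_2\frac{2m}{rD_*}\Big\rfloor,\qquad D=b\Big\lfloor\frac{c_0D_*}\ell\Big\rfloor.$$
Since $rD_*\le\min\{m,\epsilon n\}$, we have $1\le b\le3\ell$ and $\ell\le b+J\le2Jb$. Moreover, $D\ge10$ and
$$\frac{c_0bD_*}{2\ell}\le D\le\frac{c_0bD_*}{\ell}\le3c_0D_*.$$
The definition of $D_*$ then gives
$$rD2^{b+1}\le\frac{4mD}{D_*}\le m,\qquad 21r+D\le d,\qquad D(21r+D)\le\epsilon\Gamma,\qquad h^2D\le c_0r^2b.$$
Theorem 4.2 applies, with $\mathrm{OPT}_r(w)\le\|w\|_1\le\Gamma$. Finally, $\sqrt{bD}\ge c\,b\sqrt{D_*/\ell}\ge c\sqrt{\ell D_*}/J$. Since $D_*\ge\ell$, this proves the claim. $\square$

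## B Proofs for the Mechanism and the Separation

### B.1 Refinement

*Proof of Lemma 5.1.* Start with $X_0=0$. In step $j=1,\dots,J$, let $t=2^{J-j+1}$. For $Z\in\mathcal N_t$, define
$$\mathcal W_Z=\{w'\in\mathcal W:\|M(w')-X_{j-1}-Z\|_\circ\le j\rho\},\qquad f(w,Z)=\min_{w'\in\mathcal W_Z}\|w-w'\|_1.$$
Discard the candidates with $\mathcal W_Z=\varnothing$. Sample a remaining $Z$ proportionally to $e^{-\epsilon_0f(w,Z)/2}$, and set $X_j=X_{j-1}+Z$. Return $X_J$.

The candidate set depends only on public information and earlier outputs. It is nonempty: some $M(w')$ with $w'\in\mathcal W$ is within $(j-1)\rho$ of $X_{j-1}$, and $\mathcal N_t$ contains a matrix of norm at most $\rho$. The score has sensitivity one on all inputs, including those outside $\mathcal W$. Each step is therefore pure $\epsilon_0$-DP.

Let $w\in\mathcal W$. We maintain a witness $w^{(j)}\in\mathcal W$ with
$$\|w-w^{(j)}\|_1\le2^{J-j}L,\qquad\|M(w^{(j)})-X_j\|_\circ\le j\rho,$$
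starting from $w^{(0)}=0$. The hypothesis, applied to $w$ and $w^{(j-1)}$, provides a candidate of score zero. The chosen score then exceeds $tL/2$ with probability at most
$$e^{2t\bar\ell}e^{-\epsilon_0tL/4}=e^{-3t\bar\ell}\le e^{-6J}.$$
Otherwise, a minimizer of the chosen score is the next witness. At $j=J$, the triangle inequality gives the result. $\square$

### B.2 Sparse Corrections

For a positive definite $Y$, define the norm $\|N\|_Y=\sup_{\|x\|=1}|x^\top Nx|/\sqrt{x^\top Yx}$. Let $\mathcal Y_t=\{y\in\mathbb Z^m:\|y\|_1\le t\}$, which has at most $(2m+1)^t\le e^{t\bar\ell}$ elements.

**Lemma B.1.** *Suppose $1\le t\le2^J$ is an integer, $\|z\|_1\le tL$, $Y\succeq LI$, and $M(|z|)\preceq2Y$. Then some $y\in\mathcal Y_t$ satisfies $\|M(z-Ly)\|_Y\le12J\sqrt L$.*

*Proof.* We use Lemma 3.4 of Tropp (2012): independent bounded random symmetric matrices $T_j$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_jT_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{T_j}\Big).\tag{4}$$

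Draw $\xi_1,\dots,\xi_t$ independently. Each equals $\operatorname{sign}(z_i)e_i$ with probability $|z_i|/(tL)$, and zero with the remaining probability. Let $y=\sum_j\xi_j$ and $N=M(Ly-z)$. Then $\mathbb EN=0$.

For each $\gamma\in\{2^i\sqrt L:0\le i<J\}$, set
$$K_\gamma=Y/\gamma+\gamma I,\qquad U_j=\sqrt L\,K_\gamma^{-1/2}M(\xi_j)K_\gamma^{-1/2}.$$
Each $U_j$ has rank at most one and norm at most $\sqrt L/\gamma\le1$. Since $a_i^\top K_\gamma^{-1}a_i\le1/\gamma$,
$$\sum_j\mathbb EU_j^2\preceq\gamma^{-1}K_\gamma^{-1/2}M(|z|)K_\gamma^{-1/2}\preceq2I.$$
Let $T_j=(U_j-\mathbb EU_j)/2$ and $W=\sum_j\mathbb ET_j^2$. Then $\|T_j\|\le1$, $W\preceq I/2$, and $\operatorname{tr}W\le t/4$. Also,
$$S_\gamma:=\sum_jT_j=\frac1{2\sqrt L}K_\gamma^{-1/2}NK_\gamma^{-1/2}.$$

The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\log\mathbb Ee^{\pm T_j}\preceq\mathbb ET_j^2$. By Equation (4),
$$\mathbb E\operatorname{tr}(\cosh S_\gamma-I)\le\operatorname{tr}(e^W-I)\le2\operatorname{tr}W\le t/2.$$
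Sum over the $J$ values of $\gamma$. Some outcome has $\cosh\|S_\gamma\|\le1+Jt/2$, and hence $\|S_\gamma\|\le2J$, for all of them.

Fix this outcome and a unit vector $x$, and let $s=\sqrt{x^\top Yx}\ge\sqrt L$. If $s\ge2^J\sqrt L$, then $|x^\top Nx|\le2tL\le2\sqrt L\,s$. Otherwise, choose $\gamma$ with $\gamma\le s<2\gamma$. Then $x^\top K_\gamma x\le3s$, so $|x^\top Nx|\le12J\sqrt L\,s$. $\square$

### B.3 The Two Estimates

*Proof of Lemma 5.2.* Given a public $Y\succeq LI$, apply Lemma 5.1 with the norm $\|\cdot\|_Y$ and
$$\mathcal W=\{w'\in\mathcal W_0:M(w')\preceq Y\},\qquad\mathcal N_t=\{LM(y):y\in\mathcal Y_t\}.$$
For $w',w''\in\mathcal W$, we have $M(|w'-w''|)\preceq M(w'+w'')\preceq2Y$. Lemma B.1 thus permits $\rho=12J\sqrt L$. Also, $\|a_ia_i^\top\|_Y\le L^{-1/2}$. If $M\preceq Y$ and the call succeeds, then
$$\|X-M\|_Y\le\tau_0:=13J^2\sqrt L.$$

By the arithmetic–geometric mean inequality, $\pm(X-M)\preceq Y/4+\tau_0^2I$. Hence $Y'=X+Y/4+2\tau_0^2I$ satisfies
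$$M+\tau_0^2I\preceq Y'\preceq M+Y/2+3\tau_0^2I.$$
Start with $Y=2^JLI\succeq M$ and make $J$ such updates. If the public test $Y'\succeq LI$ ever fails, stop and return zero. This cannot happen when all calls succeed. In that case, the final $Y$ satisfies
$$M\preceq Y\preceq2M+(6\tau_0^2+L)I\preceq2M+7\tau_0^2I.$$
One more call gives $|x^\top(X-M)x|\le\tau_0\sqrt{2x^\top Mx+7\tau_0^2}$ for unit $x$. This implies Equation (3) with $\tau=2\tau_0$. $\square$

*Proof of Lemma 5.3.* We use $\mathcal W_0$ and the operator norm. For each $t$, let $q=\lfloor t\bar\ell/(8Jk)\rfloor$. Consider the operator-norm ball of radius $\sqrt{2tL}$ in $\mathbb R^{k\times q}$. By the volume bound, it has a $\sqrt{2tL}/(8t)$-net $\mathcal G$ of size at most $(1+16t)^{kq}\le e^{4Jkq}$. Set
$$\mathcal N_t=\{LM(y)+G_1G_1^\top-G_2G_2^\top:y\in\mathcal Y_t,\ G_1,G_2\in\mathcal G\},$$
where the last two terms are zero if $q=0$. Then $|\mathcal N_t|\le e^{2t\bar\ell}$.

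Let $\|z\|_1\le tL$. Apply Lemma B.1 with $Y=M(|z|)+LI$, and write $N=M(z-Ly)$. The trace of $M(|z|)$ is at most $tL$. On a subspace of codimension at most $q$, unit vectors therefore satisfy $x^\top Yx\le L+tL/(q+1)$, and so
$$|x^\top Nx|\le\rho_0:=12JL\sqrt{1+8Jk/\bar\ell}.$$
By the Courant–Fischer theorem, $N$ has at most $q$ eigenvalues above $\rho_0$ and at most $q$ below $-\rho_0$. Since $\|N\|\le2tL$, it is within $\rho_0$ of $G_1G_1^\top-G_2G_2^\top$ for two matrices in the ball. Rounding each to $\mathcal G$ changes its term by at most $L/2$.

Thus $\rho=\rho_0+L$ is permitted. Using $L\le CJ^2\bar\ell/\epsilon$ and $\bar\ell\le CJ\ell$, we obtain $J\rho+L\le CJ^5(\ell+\sqrt{k\ell})/\epsilon$. $\square$

### B.4 Excess Cost

*Proof of Lemma 5.4.* Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $M$, in the order of the $\lambda_i$.

For part 1, let $P$ project onto $v_1,\dots,v_s$. Write $Q=\widehat P-P$ and $\Delta=\langle M,P-\widehat P\rangle\ge0$, which is the quantity to be bounded. The matrix $Q$ has rank at most $2s$ and norm at most one. Apply Equation (3) to its eigenvectors. Since $\langle X,Q\rangle\ge0$, Cauchy–Schwarz gives
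$$\Delta\le\langle X-M,Q\rangle\le2s\tau^2+\tau\sqrt{2s\operatorname{tr}(MQ^2)}.$$
Let $\pi_i=\|\widehat Pv_i\|^2$, $A=\sum_{i\le s}\lambda_i(1-\pi_i)$, and $B=\sum_{i>s}\lambda_i\pi_i$. Then $\Delta=A-B$ and $\operatorname{tr}(MQ^2)=A+B=\Delta+2B$. Therefore
$$\Delta\le2s\tau^2+\tau\sqrt{2s\Delta}+2\tau\sqrt{sB}\le3s\tau^2+\Delta/2+2\tau\sqrt{sB}.$$
The claim follows from $B\le\min\{s\lambda_{s+1},\mathrm{OPT}_s(w)\}$.

For part 2, the case $k=d$ is immediate. Otherwise, let $V$ be the top-$k$ eigenspace of $X$, and let $\theta=\lambda_{k+1}+\tau^2$. If $\lambda_r\le3\theta$, part 1 with $s=r$ gives excess at most $6r\tau^2+4r\tau\sqrt{3\theta}$, which suffices.

Suppose $\lambda_r>3\theta$. Equation (3) implies
$$\tfrac12M-\tfrac32\tau^2I\preceq X\preceq\tfrac32M+\tfrac32\tau^2I.$$
Hence every unit $x\perp V$ has $x^\top Xx\le3\theta/2$ and $x^\top Mx\le6\theta$.

Fix $i\le r$, and let $y_i$ be the component of $v_i$ orthogonal to $V$. If $y_i\ne0$, put $x=y_i/\|y_i\|$. Since $V^\perp$ is invariant under $X$,
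$$x^\top(M-X)v_i=(\lambda_i-x^\top Xx)\|y_i\|\ge\lambda_i\|y_i\|/2.$$
The vectors $x\pm v_i$ have norm at most $2$, and $\|M^{1/2}(x\pm v_i)\|\le(1+\sqrt2)\sqrt{\lambda_i}$. Polarizing Equation (3) and using $\tau^2\le\lambda_i/3$ gives
$$|x^\top(M-X)v_i|\le(1+\sqrt2)\tau\sqrt{\lambda_i}+2\tau^2\le4\tau\sqrt{\lambda_i}.$$
Thus $\lambda_i\|y_i\|^2\le64\tau^2$. The subspace $U=\operatorname{span}\{v_i-y_i:i\le r\}$ lies in $V$ and has cost
$$\sum_i\lambda_i\operatorname{dist}(v_i,U)^2\le64r\tau^2+\mathrm{OPT}_r(w).\qquad\square$$

*Proof of Theorem 5.5.* Write $n=\|w\|_1$ and $\Gamma=\mathrm{OPT}_r(w)$. Both have sensitivity one. With independent noise, release
$$\bar n=2\max\{0,n+\mathrm{Lap}(4/\epsilon)\},\qquad\widehat\Gamma=\max\{1/\epsilon,\ \Gamma+\mathrm{Lap}(4/\epsilon)+4J/\epsilon\},$$
where $J=J(\bar n)$. Let $\widehat D=\mathcal D(\widehat\Gamma)$. The mechanism runs one of three branches below, according to which term attains this minimum.

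For privacy, the two releases cost $\epsilon/2$. Each branch uses either at most $J+2$ calls to Lemma 5.1 or one Laplace release, at cost at most $\epsilon/2$.

For utility, suppose that $\bar n\ge n$, that $\Gamma\le\widehat\Gamma\le\Gamma+8J/\epsilon$, and that all calls succeed.

*(a) The minimum is $\epsilon\widehat\Gamma/r$ or $\ell r^2/h^2$.* Compute $X$ by Lemma 5.2 and return its top-$s$ eigenprojector, with $s=r+h\le2r$. Part 1 of Lemma 5.4 bounds the excess by $12r\tau^2+4\tau\sqrt{2r\Gamma}$. If $h\ge1$, then $\mathrm{OPT}_s(w)\le\Gamma-h\lambda_{s+1}$, so the excess is also at most
$$12r\tau^2+8r\tau\sqrt{\lambda_{s+1}}-h\lambda_{s+1}\le12r\tau^2+16r^2\tau^2/h.$$

*(b) The minimum is $(\epsilon\widehat\Gamma)^{1/2}$ or $d$.* Let $k=\min\{d,r+\lceil(\epsilon\widehat\Gamma)^{1/2}\rceil\}$. If $\widehat D=d$, then $k=d$. Otherwise $(\epsilon\widehat\Gamma)^{1/2}\le\epsilon\widehat\Gamma/r$, so $r\le\widehat D$. In both cases $k\le3\widehat D$. Also $\lambda_{k+1}\le\widehat D/\epsilon$, because either $k=d$ or $\lambda_{k+1}\le\Gamma/(k-r)$.

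Compute $X$ and its top-$k$ eigenspace $V$. Apply Lemma 5.3 to the dictionary projected onto $V$, and return the top-$r$ eigenprojector of $X'$ within $V$. This loses at most $2r$ times the operator-norm error, relative to the best rank-$r$ subspace of $V$. By part 2 of Lemma 5.4, the excess is at most
$$64r\tau^2+7r\tau\sqrt{\widehat D/\epsilon}+CrJ^5\Big(\ell+\sqrt{\ell\widehat D}\Big)/\epsilon.$$

*(c) The minimum is $m/r$.* Let $\zeta$ have independent $\mathrm{Lap}(2/\epsilon)$ coordinates, and return the top-$r$ eigenprojector of $M(w+\zeta)$. The expected excess is at most $\sqrt{2r}\,\mathbb E\|M(\zeta)\|_F\le4\sqrt{rm}/\epsilon$.

In every branch, the bound is at most $CJ^7F(\widehat\Gamma)$. Since $\widehat D\le\mathcal D(\Gamma)+8J$, it is at most $CJ^8F(\Gamma)$.

It remains to account for failures. The excess never exceeds $n$. The event $\bar n<n$ contributes at most $ne^{-\epsilon n/8}\le C/\epsilon$. Given $\bar n\ge n$, the other failures have probability at most $e^{-J}+J(J+2)e^{-6J}\le2^{1-J}$, and they contribute at most $2/\epsilon$. Finally, $2+\epsilon\bar n\le2(2+\epsilon n)(1+|\xi|)$ with $\xi\sim\mathrm{Lap}(4)$. Hence $\mathbb EJ(\bar n)^8\le CJ(n)^8$. $\square$

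### B.5 Approximation Factor and Separation

*Proof of Theorem 5.6.* For part 1, Equation (1) gives
$$F(\Gamma)\le r\ell/\epsilon+\min\big\{\sqrt{r\ell\Gamma/\epsilon},\ r\ell^{1/2}\Gamma^{1/4}\epsilon^{-3/4}\big\}.$$
Multiply by $CJ(n)^8$, and use $A\Gamma^{1/2}\le\eta\Gamma+A^2/\eta$ or $A\Gamma^{1/4}\le\eta\Gamma+A^{4/3}\eta^{-1/3}$.

For the lower bounds, fix $c_2>0$ with $21\sqrt{c_2}+c_2^{3/2}\le c_1/2$. Given $b$, let
$$D_\eta=\min\{b/\eta^2,(r^2b/\eta^2)^{1/3}\},\qquad D=b\lfloor c_2D_\eta/b\rfloor.$$
Suppose $c_2D_\eta\ge10b$. The inputs of Theorem 4.2 then satisfy
$$\eta\,\mathrm{OPT}_r(w)\le\frac{\eta D(21r+D)}\epsilon\le\frac{c_1}2\cdot\frac{r\sqrt{bD}}\epsilon.$$
The additive error is therefore at least
$$\frac{c_1}2\cdot\frac{r\sqrt{bD}}\epsilon\ge c\,\frac r\epsilon\sqrt{bD_\eta}=c\,\frac r\epsilon\min\Big\{\frac b\eta,\Big(\frac{rb^2}\eta\Big)^{1/3}\Big\}.\tag{5}$$

For part 2, take $b=\lfloor\ell/4\rfloor\ge\ell/8$. If $c_2D_\eta\ge10b$, the construction fits in dimension $d$ and has at most $(2r/\eta^2)4^b\le m$ rows. Since $\sqrt{bD_\eta}\ge b$, Equation (5) is at least $cE_\eta$. Otherwise $E_\eta\le Cr\ell/\epsilon$, and Lemma 4.3 applies with $\log(m/r)\ge3\ell/4$.

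For part 3, take $b=1$. For small $\eta$, we have $c_2D_\eta\ge c_2\eta^{-2/3}\ge10$, so Equation (5) holds under $(\epsilon,\epsilon/100)$-DP. Since $D\le c_2r/\eta$, there are at most $4rD\le r^2/\eta$ rows, each with at most two nonzero entries. They span at most $21r+D\le r/\eta$ dimensions. Any fixed row basis spans the whole dictionary, so its span contains an optimal subspace for every input.

The bounds on total weight follow from Theorem 4.2 and Lemma 4.3. $\square$
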